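# Speed versus Re-optimization in the Probabilistic Traveling Salesman Problem with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Probabilistic Traveling Salesman Problem with Deadlines, a tour is fixed before it is known which customers are present. We ask how much faster the vehicle must be in order to meet all deadlines as often as a planner who re-optimizes after seeing the customers. For independent customers in any metric, a constant factor suffices, and one tour works against planners of all speeds. Likewise, there is one tour whose length is stochastically dominated by a constant times the re-optimized length. Tours with these guarantees at all success probabilities of at least 1/2 can be computed in deterministic polynomial time. For bonded customers, with deadlines on $J$ dyadic scales and a planner who fails with probability $\delta<1/2$, we compute a tour that needs speedup $O(1+\log J/\log(1/\delta))$. We also show that with bonds no absolute constant suffices in general, and that no single tour works against all speeds with constant speedup, even for a common deadline.

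**Keywords:** stochastic vehicle routing, a priori optimization, chance constraints, stochastic dominance, resource augmentation

## 1 Introduction

In a priori routing, an order of the customers is chosen in advance and absent customers are later skipped [12]. Campbell and Thomas [3] added deadlines, which gives the Probabilistic Traveling Salesman Problem with Deadlines (PTSPD). De Campos, Stamoulis and Weyland [4] proved $NP^{\#P[1]}$-hardness for the Dependent PTSPD, in which two customers can be *bonded* so that their presence always agrees or always disagrees. Their reduction stores a counting problem in the probability of missing a deadline. It uses tiny delays, and a somewhat faster vehicle would not be late in their instances. This suggests a question. Can a faster vehicle on an efficiently computable tour always be as reliable as the best tour? Can it even be as reliable as a planner who chooses a new tour for each scenario?

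The closest results concern the expected length, without deadlines. For independent customers, Shmoys and Talwar [17] and Garg et al. [7] found a priori tours within a constant factor of the expected re-optimized length. Blauth et al. [2] improved the approximation ratio, and Gørtz et al. [10] treated expected latency. For arbitrary distributions the gap to re-optimization can be logarithmic [9]. A bound on the mean says little about small failure probabilities. For example, a tour that alternates between two distant clusters of rarely present customers can be almost optimal in expectation and arbitrarily bad at a high quantile. The comparison of speed with foresight goes back to Kalyanasundaram and Pruhs [13] in scheduling. We know of no such result for the PTSPD, and of no earlier constant-factor guarantee that is uniform over the quantiles of an a priori tour.

In this paper we answer the question for metric instances. For independent customers, one tour is within a constant factor of re-optimization at *every* quantile, both for length (Theorem 1) and, with a possibly different tour, for the speed needed to meet all deadlines (Theorem 2). The construction takes polynomial time if only the quantiles from the median upward are required. For bonded customers and a planner of given speed who succeeds with probability above 1/2, a constant speedup suffices when the deadlines lie on boundedly many scales (Theorem 3). Bonds provably destroy the stronger guarantees (Theorems 4 and 5). Our constants are very large, and we have not tried to reduce them.

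Section 2 fixes the model. Section 3 builds a master set of customers for a single length threshold. Section 4 combines such sets into tours and derives the upper bounds. Section 5 contains the lower bounds, and Section 6 discusses the scope of the results.

## 2 The Model

An instance has a finite set $V$ of customers, a depot $r$, and rational deadlines $t(v)>0$. The distances $d$ on $V\cup\{r\}$ are rational and symmetric and obey the triangle inequality. Different customers may be at distance zero.

The bonds of [4] partition $V$ into *blocks*. Each block has two disjoint sides, one of which may be empty. Exactly one side of each block is present, with given rational probabilities, and different blocks are independent. The customers are *independent* if all blocks are singletons. We write $A$ for the random set of present customers, and we discard customers that are never present.

A *tour* $\tau$ is a linear order of $V$. Let $\mathrm{len}_\tau(A)$ be the length of the route from $r$ through $A$ in this order and back to $r$. Put $\mathrm{opt}(A)=\min_\tau \mathrm{len}_\tau(A)$. The least speed at which $\tau$ meets all deadlines is

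$$\sigma_\tau(A)=\max_{v\in A}\frac{\text{distance traveled until } v \text{ is reached}}{t(v)},$$

with $\sigma_\tau(\emptyset)=0$. A planner who re-optimizes needs speed $\sigma^*(A)=\min_\tau\sigma_\tau(A)$. Since $\sigma^*\le\sigma_\tau$ for every $\tau$, a guarantee against the planner also holds against the best a priori tour. Arrival exactly at a deadline counts as on time.

Let $\mathrm{mst}(S)$ be the length of a minimum spanning tree on $S\cup\{r\}$. Then $\mathrm{mst}\le \mathrm{opt}\le2\,\mathrm{mst}$, both functions are subadditive, and $\mathrm{opt}$ is monotone. We write $d(v,S)$ for the distance from $v$ to $S\cup\{r\}$, and set

$$Y_S=\sum_{v\in A}d(v,S).$$

For $G\subseteq V$, let $a(G,S)$ be the weight of a minimum spanning tree on $G\cup\{*\}$, where the edge from $v$ to $*$ has weight $d(v,S)$. This is the cost of attaching $G$ to $S$. It is nonincreasing in $S$, it is at most $\mathrm{mst}(G)$, and $a(\{v\},S)=d(v,S)$.

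We obtain tours from trees rooted at $r$ whose nodes are the customers and possibly extra copies of their locations. If $\tau$ is a depth-first order of such a tree, then $\mathrm{len}_\tau(A)$ is at most twice the length of the subtree spanning $A\cup\{r\}$.

## 3 Master Sets for a Single Threshold

Given a threshold $T$, we seek a *master set* $S$ with $\mathrm{mst}(S)=O(T)$ to which the present customers can be attached at cost $O(T)$, with probability at least $\Pr[\mathrm{opt}(A)\le T]$. Throughout, $c=2^{14}$.

### 3.1 Replacing a Random Set by a Fixed One

The first lemma combines filtering [15] with Bird's cost shares for spanning trees [1].

**Lemma 1.** *For every random set $R\subseteq V$ there is a set $N\subseteq V$ with*

$$\mathrm{mst}(N)\le4\,\mathbb E\,\mathrm{opt}(R)\qquad\text{and}\qquad a(G,N)\le12\,\mathbb E\,a(G,R)\quad\text{for all }G\subseteq V.$$

*It can be computed in polynomial time from the numbers $\rho(v)=\min\{x:\Pr[d(v,R)\le x]\ge1/2\}$.*

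*Proof.* In a rooted complete graph with nonnegative weights, let $M(Z)$ be the weight of a minimum spanning tree on $Z$ and the root. Given $Z'\subseteq Z$, delete the parent edges of the vertices of $Z'$ and add a minimum spanning tree on $Z'$ and the root. The result is connected, so the deleted edges weigh at most $M(Z')$. Hence, if a random $Z'$ contains each element of $Z$ with probability at least 1/2, then

$$M(Z)\le2\,\mathbb E\,M(Z').\tag{1}$$

Start with $N=\emptyset$, scan the customers by increasing $\rho$, and add $v$ if $d(v,N)>4\rho(v)$. At the end, $d(v,N)\le4\rho(v)$ for all $v$. With $\rho(r)=0$, distinct $u,u'\in N\cup\{r\}$ satisfy $d(u,u')>4\max(\rho(u),\rho(u'))$.

Let $N'=\{u\in N:d(u,R)\le\rho(u)\}$. Moving each point of $N'$ to a nearest point of $R\cup\{r\}$ shrinks distances in $N'\cup\{r\}$ by a factor of at most 2. So $\mathrm{mst}(N')\le2\,\mathrm{opt}(R)$, and (1) gives the first claim.

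Let $G'=\{v\in G:d(v,R)\ge\rho(v)\}$. In the tree defining $a(G,R)$, consider a branch at $*$ of weight $w$, including its edge to $*$. Its points in $G'$ can be joined by a path of length at most $2w$. Each of them has $d(v,N)\le4\rho(v)\le4d(v,R)\le4w$. Thus $a(G',N)\le6a(G,R)$, and (1) gives the second claim. □

The next step is the sampling argument of [7, 17], applied to groups.

**Lemma 2.** *Let $G_1,\dots,G_m$ be disjoint, and let $R$ be the union of those chosen independently with rational probabilities $q_i$. The set $N$ of Lemma 1 is computable in polynomial time, and*

$$\mathrm{mst}(N)+\sum_iq_i\,a(G_i,N)\le16\,\mathbb E\,\mathrm{opt}(R).$$

*Proof.* Each probability $\Pr[d(v,R)>x]$ is zero or a product of factors $1-q_i$, so $\rho$ is computable. Let $\xi_i$ indicate that $G_i$ is chosen. Since $R\setminus G_i$ is independent of $\xi_i$,

$$q_i\,\mathbb E\,a(G_i,R)\le\mathbb E[\xi_i\,a(G_i,R\setminus G_i)].$$

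In a minimum spanning tree on $R\cup\{r\}$, the parent edges of a chosen $G_i$ attach it to $(R\setminus G_i)\cup\{r\}$. These edge sets are disjoint, so the right-hand sides sum to at most $\mathbb E\,\mathrm{mst}(R)$. Now apply Lemma 1. □

### 3.2 The Upper Tail

A sample from the true distribution misses the rare customers that govern high quantiles. We therefore raise the probabilities of groups that are expensive to attach. The procedure is the Frank–Wolfe method [6] applied to a logarithmic moment generating function.

**Lemma 3.** *Let $T>0$, and let $G_1,\dots,G_m$ be disjoint with $\mathrm{opt}(G_i)\le T$. Let $\xi_i$ be independent indicators with rational means $p_i>0$. Put $X=\mathrm{opt}(\bigcup_{\xi_i=1}G_i)$ and $\varepsilon=\Pr[X>T]$. Without knowing $\varepsilon$, one can compute in polynomial time a set $S$ with $\mathrm{mst}(S)\le cT$ such that, if $\varepsilon\le1/2$,*

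$$\Pr\Big[\sum_i\xi_i\,a(G_i,S)>ckT\Big]\le\varepsilon^k\qquad\text{for all real }k\ge1.$$

*Proof.* If $\mathrm{mst}(\bigcup_iG_i)\le T$, return $S=\bigcup_iG_i$. Otherwise $\varepsilon\ge\prod_ip_i$, so $L=\log_2(1/\varepsilon)$ is at most $\sum_i\lceil\log_2(1/p_i)\rceil$. This bound is polynomial in the input size. For each positive integer $\ell$ up to it, we run the iteration below with $\lambda=\ell/(128T)$. We first analyze a run with $\ell\le L$.

**An exponential moment:** We use a stopping argument in the style of Hoffmann-Jørgensen [11]. Scan the groups in order, and close a segment as soon as its present groups have $\mathrm{opt}>T$. A closed segment has $\mathrm{opt}\le2T$, and the final unclosed segment has $\mathrm{opt}\le T$. Given the earlier segments, another one closes with probability at most $\varepsilon$. Hence $\Pr[X>2jT]\le\varepsilon^j\le2^{-\ell j}$ for integers $j\ge 1$, and

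$$\mathbb E\,e^{16\lambda X}\le\sum_{j\ge0}2^{-\ell j}e^{\ell(j+1)/4}\le3e^{\ell/4}\le e^{2\ell}.\tag{2}$$

**One step:** For $x=(x_0,\dots,x_m)$ with $x_0\ge0$ and $x_1,\dots,x_m\in[0,T]$, define

$$\psi_i(y)=\ln(1-p_i+p_ie^y),\qquad\Phi(x)=\lambda x_0+\sum_{i\ge1}\psi_i(\lambda x_i),\qquad q_i=\psi_i'(\lambda x_i).$$

The product distribution with means $q_i$ has density $\exp\sum_i(\lambda x_i\xi_i-\psi_i(\lambda x_i))$ with respect to the original one. Changing measure in (2) and applying Jensen's inequality gives

$$16\lambda\,\mathbb E_qX\le2\ell+\sum_i\big(\lambda q_ix_i-\psi_i(\lambda x_i)\big).\tag{3}$$

Apply Lemma 2 to rational probabilities within $1/m$ of the $q_i$. For the resulting $N$, put $z_0=\mathrm{mst}(N)$ and $z_i=a(G_i,N)\in[0,T]$. Switching one group changes $X$ by at most $T$, so

$$z_0+\sum_iq_iz_i\le16\,\mathbb E_qX+17T.$$

Together with (3), this yields

$$\langle\nabla\Phi(x),z-x\rangle\le3\ell-\Phi(x).\tag{4}$$

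**The iteration:** Start with $x^0=0$. Obtain $N^j$ and $z^j$ from $x^{j-1}$ as above, and let $x^j$ be the average of $z^1,\dots,z^j$. Since $0\le\psi_i''\le1/4$ and $\lambda T\le\ell$, Taylor's theorem and (4) give

$$j\,\Phi(x^j)\le(j-1)\Phi(x^{j-1})+3\ell+m\ell^2/j.$$

Stop after $\nu=(2m\ell)^2$ steps. Using $\sum_{j\le\nu}1/j\le2\sqrt\nu$, we get $\Phi(x^\nu)\le4\ell$.

**Choosing the output:** Evaluate $\Phi(x^\nu)$ with error at most 1, and accept the run if the computed value is at most $5\ell$. All runs with $\ell\le L$ are accepted, and every accepted run has $\Phi(x^\nu)\le6\ell$. If none is accepted, then $\varepsilon>1/2$ and we return $\emptyset$.

Otherwise take the largest accepted $\ell$, and write $x=x^\nu$. Let $S$ be the set given by Lemma 1 for a uniformly random member of $N^1,\dots,N^\nu$. All terms of $\Phi$ are nonnegative, so

$$\mathrm{mst}(S)\le8x_0\le48\ell/\lambda\le cT,\qquad a(G_i,S)\le12x_i.$$

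If $\varepsilon\le1/2$, then $\ell\ge\lfloor L\rfloor\ge L/2$. Markov's inequality for $\exp(\lambda\sum_i\xi_ix_i)$ gives

$$\Pr\Big[\sum_i\xi_ix_i>1024kT\Big]\le e^{6\ell-8k\ell}\le e^{-2k\ell}\le\varepsilon^k.$$

Since $12\cdot1024\le c$, the claim follows. □

### 3.3 The Lower Tail

When the planner rarely succeeds we need a different argument, which gives existence only. Its first step is related to the decoupling inequality of de la Peña [5].

**Lemma 4.** *Let the customers be independent, with $d(v,r)\le T$ for all $v$ and $T>0$. Suppose $\eta=\Pr[\mathrm{opt}(A)\le T]\le1/2$. Then some $S$ has $\mathrm{mst}(S)\le2T$ and $\Pr[Y_S\le88T]\ge\eta$.*

*Proof.* Assume $\eta>0$. Let $\xi_v$ indicate $v\in A$, with mean $p_v$. For $\lambda\ge0$, put

$$\varphi_v(b)=1-p_v+p_ve^{-\lambda b},\qquad Z_S(\lambda)=\prod_v\varphi_v(d(v,S)).$$

For fixed $S$ we have $Z_S(\lambda)=\mathbb E\,e^{-\lambda Y_S}$. Let $\mathcal F=\{S:\mathrm{opt}(S)\le T\}$.

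Reveal the customers one at a time. Always choose an unrevealed customer $v$ closest to the set consisting of $r$ and the present customers found so far, and let $b_v$ be that distance. On the present customers this is Prim's algorithm, so $\sum_vb_v\xi_v=\mathrm{mst}(A)$. Also $b_v\ge d(v,A)$ for all $v$. Each $b_v$ is determined before $\xi_v$ is revealed, and therefore

$$1=\mathbb E\prod_v\frac{e^{-\lambda b_v\xi_v}}{\varphi_v(b_v)}\ \ge\ \frac{\eta\,e^{-\lambda T}}{\max_{S\in\mathcal F}Z_S(\lambda)}.$$

Thus the sets $I_S=\{\lambda\ge0:e^{\lambda T}Z_S(\lambda)<\eta\}$, for $S\in\mathcal F$, have empty intersection. They are intervals by convexity, and there are finitely many. So two of them, possibly equal, already have empty intersection. Let $S$ be the union of the two corresponding members of $\mathcal F$. Then $\mathrm{mst}(S)\le2T$. Since $Z_S$ increases with $S$,

$$Z_S(\lambda)\ge\eta\,e^{-\lambda T}\qquad\text{for all }\lambda\ge0.\tag{5}$$

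The variable $Y=Y_S$ is a sum of independent terms in $[0,T]$. If $\mathbb EY\le44T$, then $\Pr[Y\le88T]\ge1/2\ge\eta$.

Otherwise consider the distribution with density $e^{-\lambda Y}/Z_S(\lambda)$, under which the terms remain independent. At $\lambda=1/T$ the mean of each term shrinks by a factor of at most $e$, so $\mathbb E_\lambda Y>16T$. As $\lambda\to\infty$, this mean tends to the least possible value of $Y$, which is at most $T$ by (5). Hence $\mathbb E_\lambda Y=16T$ for some $\lambda\ge1/T$.

The variance is then at most $16T^2$. By Chebyshev's inequality, $8T\le Y\le24T$ has probability at least 3/4 under the new distribution. Changing back,

$$\Pr[Y\le24T]\ge\tfrac34\,Z_S(\lambda)\,e^{8\lambda T}\ge\tfrac34\,\eta\,e^{7\lambda T}\ge\eta.\qquad\square$$

**Corollary 1.** *For independent customers and $T>0$, there is a set $S(T)$ with*

$$\mathrm{mst}(S(T))\le cT\qquad\text{and}\qquad\Pr[Y_{S(T)}\le cT]\ge\Pr[\mathrm{opt}(A)\le T].$$

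*For rational $T$, one can compute in polynomial time a set that satisfies the first inequality, and also the second if its right-hand side is at least 1/2.*

*Proof.* Let $U=\{v:2d(v,r)\le T\}$. The event $\mathrm{opt}(A)\le T$ is the intersection of the independent events $A\subseteq U$ and $\mathrm{opt}(A\cap U)\le T$. If the latter has probability at least 1/2, apply Lemma 3 to the singletons of $U$ with $k=1$. Otherwise apply Lemma 4 to $U$. In both cases, multiply the resulting inequality by $\Pr[A\subseteq U]$. The algorithm always uses Lemma 3. □

## 4 Upper Bounds on the Speedup

### 4.1 One Tour for Nested Master Sets

Different thresholds lead to different master sets. We need one tree that is light on each of them and gives every customer a short path toward each of them. For a single target, this is a light approximate shortest-path tree [14]. Goel and Post [8] stack such trees for nested sets, using a geometric decrease of the total attachment cost from layer to layer. We have no such decrease, and we need a bound for each customer separately.

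**Lemma 5.** *Let $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_K=V$ satisfy $\mathrm{mst}(S_k)\le16^kW$. One can compute in polynomial time a tour $\tau$ such that, for every $A\subseteq V$ and every $k$,*

$$\mathrm{len}_\tau(A)\le1400\Big(16^kW+\sum_{v\in A}d(v,S_k)\Big).$$

*Proof.* Merge points at distance zero. They will be visited consecutively, and a merged point belongs to $S_k$ if one of its members does. The depot has level 0. Any other point $y$ has level $\mathrm{lev}(y)=\min\{k:y\in S_k\}$, and $D(y)>0$ denotes its distance to the nearest point of smaller level.

**Chunks:** For each $j\ge1$, take a closed route from $r$ through the points of level $j$, of length at most $2\cdot16^jW$. Cut its points greedily into *chunks*. A chunk starts at its *head* $u$ and includes the following points up to route length $D(u)/2$ from $u$. The route from $u$ to the next head, or back to $r$, has length at least $D(u)/2$. Hence

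$$\sum_{u\text{ head of level }j}D(u)\le4\cdot16^jW.\tag{6}$$

Give every point $y$ in the chunk of $u$ the scale $\mathrm{sc}(y)=\lceil\log_8D(u)\rceil$, and put $\mathrm{sc}(r)=\infty$. For $y\ne r$,

$$\tfrac1{16}\,8^{\mathrm{sc}(y)}<D(y)\le\tfrac32\,8^{\mathrm{sc}(y)}.\tag{7}$$

For an integer $i$, define $\kappa(y,i)=\mathrm{lev}(y)+\max(0,i-\mathrm{sc}(y))$. We claim:

(A) *If $\mathrm{lev}(z)\le k$, then for every $i$ some $y$ has $d(z,y)\le8^i/4$ and $\kappa(y,i)\le k$.*

Start with $y_0=z$ and maintain $\mathrm{lev}(y_j)\le k-j$. If $\mathrm{sc}(y_j)\ge i-j$, take $y=y_j$. Otherwise (7) provides a point $y_{j+1}$ of smaller level within distance $\frac32 8^{i-j-1}$. The process stops, at the latest at $r$, after moving at most $\frac3{14}8^i$ in total. This proves (A).

**The tree:** Every point $y$ is a *plain* node with label $\mathrm{lev}(y)$. For each head $u$ and each $i\ge\mathrm{sc}(u)$ there is also a *hub* $(u,i)$ of scale $i$, located at $u$, with label $\kappa(u,i)$. Parents are assigned as follows.

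- A plain node other than a head or $r$ points to its predecessor in its chunk.
- A head $u$ points to the hub $(u,\mathrm{sc}(u))$.
- For a hub $(u,i)$, choose $y$ minimizing $\kappa(y,i+1)$ subject to $d(u,y)\le8^{i+1}$. If $\mathrm{sc}(y)\ge i+1$, the parent is the plain node $y$. Otherwise it is the hub $(u',i+1)$, where $u'$ is the head of the chunk of $y$.

In the last rule, the parent has label $\kappa(y,i+1)$ and the edge has length at most $9\cdot8^i$. By (A) with $z=u$, labels never increase along parent edges.

The scales of successive hubs strictly increase. Once $8^{i+1}$ exceeds the diameter, the parent of a hub of scale $i$ is $r$, the only node of label 0. Keeping the nodes reachable from plain nodes thus gives a tree of polynomial size.

**The weight of the core:** The nodes of label at most $k$ form a subtree containing $r$, which we call the core. Its chunk edges have total length at most $3\cdot16^kW$. The core hubs of a head $u$ of level $j\le k$ contribute at most

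$$\sum_{h=0}^{k-j}9\cdot8^{\mathrm{sc}(u)+h}\le83\cdot8^{k-j}D(u).$$

By (6), the core has length at most $3\cdot16^kW+332W\sum_{j\le k}8^{k-j}16^j\le667\cdot16^kW$.

**The distance to the core:** Fix a point $v$ of level greater than $k$, and put $\Delta=d(v,S_k)$. Its path to the root has two properties.

(B) *The length from $v$ to a hub of scale $i$ on the path is at most $2\cdot8^i$.*

For the first hub this length is at most $8^i/2$. If the next hub has scale $i'>i$, the length up to it is at most $2\cdot8^i+8^{i+1}+8^{i'}/2\le2\cdot8^{i'}$.

(C) *If a hub $(u,i)$ on the path has a parent outside the core, then $8^{i+1}<2\Delta$.*

Otherwise apply (A), with $i+1$, to a point of level at most $k$ nearest to $v$. By (B), the resulting $y$ satisfies $d(u,y)\le8^{i+1}(\frac14+\frac12+\frac14)$. The parent would then have label at most $k$.

The last node of the path outside the core is a hub $(u,i)$. If it is preceded by a hub, (C) gives $8^i<2\Delta$. If not, the path entered the chunk of $u$ at a plain node $y$ with $\mathrm{sc}(y)=i$ and $\mathrm{lev}(y)>k$. Either $y=v$, or $y$ is the parent of a hub of some scale $i'$. In the latter case, (B) and (C) give $d(v,y)\le\frac54 8^{i'+1}<\frac52\Delta$. So by (7),

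$$8^i<16D(y)\le16\,d(y,S_k)\le56\Delta.$$

In all cases the path reaches the core within length $11\cdot8^i\le616\Delta$. A depth-first order of the plain nodes is therefore the required tour. □

### 4.2 Independent Customers

**Theorem 1.** *There is an absolute constant $C$ such that every metric instance with independent customers has a tour $\tau$ with*

$$\Pr[\mathrm{len}_\tau(A)\le CT]\ \ge\ \Pr[\mathrm{opt}(A)\le T]\qquad\text{for all }T\ge0.$$

*A tour satisfying this for all $T$ with $\Pr[\mathrm{opt}(A)\le T]\ge1/2$ can be computed in deterministic polynomial time.*

*Proof.* We may assume that some customer is not at the depot. Let $T_1$ be the least positive value of $2d(v,r)$, and put $T_k=16^{k-1}T_1$. Let $K$ be the least index with $T_K\ge2\,\mathrm{mst}(V)$. Using Corollary 1, put $S_k=S(T_1)\cup\dots\cup S(T_k)$ for $k<K$, and $S_K=V$. Then $\mathrm{mst}(S_k)\le2cT_k$, and Lemma 5 gives a tour with

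$$\mathrm{len}_\tau(A)\le1400\,(2cT_k+Y_{S_k})\qquad\text{for }1\le k\le K.$$

Consequently $\Pr[\mathrm{len}_\tau(A)\le4200cT_k]\ge\Pr[\mathrm{opt}(A)\le T_k]$, and the left-hand side is 1 for $k=K$.

Put $C=16\cdot4200c$. For $T_1\le T\le T_K$, use the least $T_k\ge T$. For $T>T_K$, use $k=K$. For $T<T_1$, the event $\mathrm{opt}(A)\le T$ forces $\mathrm{len}_\tau(A)=0$. The algorithmic statement follows in the same way from the second part of Corollary 1. □

The computed tour satisfies $\Pr[\mathrm{len}_\tau(A)>CT]\le2\Pr[\mathrm{opt}(A)>T]$ for all $T$. In particular, it is within a factor $2C$ of re-optimization in all $L_q$ norms, $1\le q\le\infty$, at once. The results of [7, 17] cover $q=1$, with much better constants.

To handle deadlines, divide the customers into classes $V_j=\{v:2^{j-1}<t(v)\le2^j\}$. A successful vehicle of speed $s$ serves $A\cap V_j$ within distance $2^js$. Hence

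$$\sigma^*(A)\le s\quad\Longrightarrow\quad\mathrm{opt}(A\cap V_j)\le2^{j+1}s\ \text{ for all }j.\tag{8}$$

Conversely, let $\tau$ concatenate tours $\tau_j$ of the classes in order of increasing $j$. Summing a geometric series gives

$$\mathrm{len}_{\tau_j}(A\cap V_j)\le2^js\ \text{ for all }j\quad\Longrightarrow\quad\sigma_\tau(A)\le4s.\tag{9}$$

**Theorem 2.** *Every metric instance with independent customers and arbitrary deadlines has a tour $\tau$ with*

$$\Pr[\sigma_\tau(A)\le8Cs]\ \ge\ \Pr[\sigma^*(A)\le s]\qquad\text{for all }s\ge0.$$

*A tour satisfying this for all $s$ with $\Pr[\sigma^*(A)\le s]\ge1/2$ can be computed in deterministic polynomial time.*

*Proof.* Take each $\tau_j$ from Theorem 1. The classes are independent, so (9) and (8) give

$$\begin{aligned}\Pr[\sigma_\tau(A)\le8Cs]&\ge\prod_j\Pr[\mathrm{len}_{\tau_j}(A\cap V_j)\le C2^{j+1}s]\\&\ge\prod_j\Pr[\mathrm{opt}(A\cap V_j)\le2^{j+1}s]\ \ge\ \Pr[\sigma^*(A)\le s].\end{aligned}$$

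If the last probability is at least 1/2, so is every factor of the second product, and the computed tours suffice. □

### 4.3 Bonded Customers

With bonds the classes are dependent. We now fix the speed of the planner, normalized to 1.

**Theorem 3.** *There is an absolute constant $C'$ with the following property. Consider a metric instance with arbitrary bonds, $J$ nonempty deadline classes, and $\delta=\Pr[\sigma^*(A)>1]<1/2$. Without knowing $\delta$, one can compute in deterministic polynomial time a tour $\tau$ with*

$$\Pr[\sigma_\tau(A)>C'k]\le\delta,\qquad\text{where }k=1+\frac{\ln J}{\ln(1/\delta)}$$

*and $k=1$ if $\delta=0$.*

*Proof.* Let $G_i$ be the less likely side of block $i$, with ties broken arbitrarily, and let $\xi_i$ indicate its presence. We ignore sides of probability zero. Let $B$ be the union of the more likely sides.

Two copies of $A$ can be coupled so that no $G_i$ is chosen in both. Their union then contains $B$. Since $2\delta<1$, some outcome has $\sigma^*\le1$ for both copies. By (8), $\mathrm{opt}(B\cap V_j)\le T_j$, where now $T_j=2^{j+2}$.

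Call $G_i$ *large* if $\mathrm{mst}(G_i\cap V_j)>2^{j+1}$ for some $j$, and *small* otherwise. Let $E$ be the event that a large group is present. Let $F$ be the event that, for some $j$, the present customers of small groups in $V_j$ have $\mathrm{opt}>T_j$. These events are independent, and each implies $\sigma^*(A)>1$. With $\varepsilon=\Pr[F]$, we have $\varepsilon\le\delta$ and

$$\Pr[E]+(1-\Pr[E])\,\varepsilon\le\delta.\tag{10}$$

Small groups satisfy $\mathrm{opt}(G_i\cap V_j)\le T_j$. For each $j$, apply Lemma 3 to these intersections with threshold $T_j$, obtaining a set $S_j$. Build a tree from the following parts:

- minimum spanning trees on $B\cap V_j$ and on a copy of $S_j$, both rooted at $r$;
- for each small group, an attachment of $G_i\cap V_j$ to that copy or to $r$, of length $a(G_i\cap V_j,S_j)$;
- direct edges to $r$ from the remaining customers of $V_j$.

Outside $E$, its depth-first order $\tau_j$ satisfies

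$$\mathrm{len}_{\tau_j}(A\cap V_j)\le2\Big(T_j+cT_j+\sum_{i\text{ small}}\xi_i\,a(G_i\cap V_j,S_j)\Big).$$

Let $F'$ be the event that the sum exceeds $ckT_j$ for some $j$. It is independent of $E$, and $\Pr[F']\le J\varepsilon^k\le\varepsilon$ by the choice of $k$. By (10), $\Pr[E\cup F']\le\delta$. Outside $E\cup F'$, each class has length at most $6ckT_j$, so (9) gives $\sigma_\tau(A)\le96ck$. □

The speedup is thus constant for a common deadline. It is also constant for arbitrary deadlines whenever $\delta\le1/|V|$ and $\delta<1/2$.

## 5 Lower Bounds for Bonded Customers

Theorem 3 is weaker than Theorem 2 in that the tour depends on the planner's speed and the speedup depends on $J$. We show that neither dependence can be removed. Both constructions use only bonds that make customers appear together.

### 5.1 A Property of the Hypercube

Let $Q=\{0,1\}^n$ carry the Hamming distance, with the depot at the origin. The following lemma resembles lower bounds for universal tours [9], but allows locations to be repeated.

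**Lemma 6.** *For every integer $K\ge1$ there are $n$ and $T\ge2n$ with the following property. Take any sequence of at most $K2^n$ points of $Q$ in which every point occurs. Then there is $P\subseteq Q$ with $\mathrm{opt}(P)\le T$ such that, however one occurrence of each point of $P$ is picked, the path through these occurrences in sequence order is longer than $KT$.*

*Proof.* Put $f=4K(2K+3)+1$, $M=16K^2f$ and $T=(2K+3)n$, and let $n$ be large. Cut the sequence into $M$ consecutive segments of at most $2K2^n/M$ terms each. The *type* of a point is the set of segments in which it occurs.

Call a type *popular* if it has at most $2K$ segments and is the type of at least a fraction $2^{-M-2}$ of $Q$. At least half of all points occur at most $2K$ times, so at least a quarter have a popular type.

Take a maximal family of pairwise disjoint popular types, say with $f'$ members. Its at most $2Kf'$ segments contain an occurrence of every point of popular type. Hence $4K^2f'/M\ge1/4$, that is, $f'\ge f$. Fix $f$ of these types.

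By McDiarmid's inequality [16], a 1-Lipschitz function of a uniform point of $Q$ deviates from its mean by at least $u$ with probability at most $2e^{-2u^2/n}$. It follows that a uniform point is within $n^{2/3}$ of any given set of density at least $2^{-M-2}$ with probability $1-o(1)$. Also, two independent uniform points are at least $n/3$ apart with probability $1-o(1)$.

So there are $2K+1$ centers, pairwise at least $n/3$ apart, each within $n^{2/3}$ of a point of each of the $f$ types. Let $P$ consist of these $(2K+1)f$ points. Then

$$\mathrm{opt}(P)\le(2K+2)n+2(2K+1)fn^{2/3}\le T.$$

For each type, two of its $2K+1$ points in $P$ are picked in the same segment. They are at least $n/4$ apart. Different types use different segments, so the path has length at least $fn/4>KT$. □

Below, $\mathcal P=\{P\subseteq Q:\mathrm{opt}(P)\le T\}$, and $\mathcal Z$ is the family of all other subsets of $Q$.

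### 5.2 No Tour Works against All Speeds

For each $P\in\mathcal P$, create a block with one new customer at each point of $P$. These customers are present together with probability $\gamma$, where $0<\gamma<|\mathcal P|^{-2}$. All deadlines are 1.

Since $Q$ has a Hamiltonian path from the origin, $\sigma^*(A)\le2^n-1$ always. Suppose that $\sigma_\tau(A)\le K(2^n-1)$ with probability 1. This then holds when all customers are present. After merging consecutive customers at the same location, $\tau$ is therefore a sequence of at most $K2^n$ points. Every point occurs, because $\mathcal P$ contains the singletons.

By Lemma 6, the presence of one particular block forces $\sigma_\tau(A)>KT$. The planner needs speed above $T$ only if at least two blocks are present. Thus

$$\Pr[\sigma_\tau(A)>KT]\ge\gamma>(|\mathcal P|\gamma)^2\ge\Pr[\sigma^*(A)>T].$$

Every tour therefore falls short at $s=2^n-1$ or at $s=T$.

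**Theorem 4.** *For every $K$ there is a bonded metric instance with a common deadline in which, for every tour $\tau$, some $s$ satisfies $\Pr[\sigma^*(A)\le s]>1/2$ and $\Pr[\sigma_\tau(A)\le Ks]<\Pr[\sigma^*(A)\le s]$.*

In these instances $\sigma_\tau\le\mathrm{len}_\tau\le2\sigma_\tau$, so Theorem 1 also fails for bonded customers.

### 5.3 No Constant Suffices for Arbitrary Deadlines

The idea is to use many copies of $Q$ at different scales. The bonds make it unlikely that any copy has a long optimal route. Yet with a probability bounded away from zero, some copy presents a set on which the tour is bad. We take $n$ and $T$ from Lemma 6 with $2K$ in place of $K$, and let $H$ be a large integer.

**The coins:** A *coin at* $x\in Q$ is a pair $(x,g)$, where $g$ is a function from $\{Z\in\mathcal Z:x\in Z\}$ to $\mathbb Z_H$. If there are $n_x$ coins at $x$, each is *on* with probability $1/n_x$. All coins are independent. A *selection* chooses one coin $(x,g_x)$ at every $x$, subject to

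$$\sum_{x\in Z}g_x(Z)=0\qquad\text{for all }Z\in\mathcal Z.\tag{11}$$

**The customers:** Number the selections $j=1,2,\dots$. For each $j$, take a copy of $Q$ scaled by $2^j$, and glue all copies at the depot. Each point $x$ of copy $j$ has a customer with deadline $2^{j+1}T$. This customer is present exactly when the coin chosen at $x$ by selection $j$ is on. Customers with the same coin form a block.

**The planner:** If the present set of every copy belongs to $\mathcal P$, serving the copies in order meets all deadlines at speed 1. Otherwise some $Z\in\mathcal Z$ has a tuple of coins, one at each of its points, that are all on and satisfy the equation of $Z$ in (11). For fixed $Z$, the expected number of such tuples is $1/H$. Hence $\Pr[\sigma^*(A)>1]\le|\mathcal Z|/H$.

**An a priori tour:** Fix $\tau$, and apply Lemma 6 to its restriction to copy $j$. This gives $P_j\in\mathcal P$ whose presence in copy $j$ forces $\sigma_\tau(A)>K$. Some $P$ equals $P_j$ for at least a fraction $1/|\mathcal P|$ of the selections.

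With probability at least $2^{-|Q|}$, some coin is on at every $x\in P$. Condition on this event, and at each $x\in P$ choose uniformly one of the coins that are on. By symmetry, the chosen coins are independent, and each is uniform among all coins at its point.

No member of $\mathcal Z$ is contained in $P$, and different equations in (11) have disjoint variables. So every choice of coins on $P$ extends to the same positive number of selections. A uniformly random extension is therefore a uniformly random selection $j$. The set $P$ is present in copy $j$, and $P_j=P$ with probability at least $1/|\mathcal P|$. Consequently

$$\Pr[\sigma_\tau(A)>K]\ge2^{-|Q|}/|\mathcal P|.$$

This bound does not depend on $H$. Taking $H$ large proves the following.

**Theorem 5.** *For every $K$ there is a bonded metric instance with $\delta=\Pr[\sigma^*(A)>1]<1/2$ in which every tour has $\Pr[\sigma_\tau(A)>K]>\delta$.*

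## 6 Discussion and Conclusions

For independent customers in a metric, fixing the tour in advance costs only a constant factor in speed, at every level of reliability. From probability 1/2 upward, a suitable tour can be found in polynomial time, and the algorithm never evaluates the probability of being late. De Campos et al. [4] ask what role dependencies play in the hardness of stochastic optimization. For the comparison with re-optimization, Theorems 2 and 5 show that bonds make the difference between a bounded and an unbounded speedup.

Our guarantees concern the probability of meeting *all* deadlines. They do not extend to the expected sum of customer-specific penalties used in [4], even for independent customers. To see this, take a star with $m\ge2K(K+2)$ leaves at distance 1 from the depot, each with deadline 1, penalty 1 and probability $\varepsilon/m$. On a separate ray, add a customer $z$ who is always present, with distance $K$, deadline $K+2$ and a huge penalty. The planner at speed 1 serves one present leaf and then $z$, and pays an expected penalty of at most $\varepsilon^2/2$. A tour at speed $K$ either risks the huge penalty or puts at least half of the leaves after $z$, where they are late. It pays at least $\varepsilon/2$.

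Three questions remain open. We do not know whether the guarantee below the median can be obtained in polynomial time, since Lemma 4 is not efficient. Theorem 5 does not determine the right dependence on $J$. Finally, our proof gives $C\approx10^9$, and the best constant in Theorem 1 is presumably far smaller.
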